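# The Optimal Contrast Is Enough: Learning Sequential Interventions Through an Unknown Low-Rank Mediator

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contrasts, sequential interventions, low-rank MDPs, g-estimation, optimal design

## Summary

A decision depends on how much one intervention gains over another. In contextual bandits, modeling this contrast is enough. When interventions also change later contexts, existing polynomial guarantees model much more: the values, the transitions, or their features. We show that the contrast of the optimal policy is still enough, provided that the effect of interventions on later contexts has low rank. The rank and the corresponding subspace are unknown, and only the final outcome of each episode is observed.

## Contribution(s)

1. We bound the sample complexity when the optimal contrast lies in an arbitrary finite class. The bound involves neither the number of actions nor the Eluder dimension.
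   **Context:** The context laws must have low rank, and at each context the optimal contrast must be linear in a known action embedding. The algorithm is not computationally efficient.
2. We obtain $\sqrt T$ regret with no model of the values.
   **Context:** This also requires mean rewards and transitions to be linear in the embedding. One-hot embeddings satisfy both linearity conditions.
3. We prove a lower bound that matches the first result up to one factor of the horizon and logarithms.
   **Context:** The match needs a horizon at least logarithmic in the rank, and a class whose log-size is at least of the order of rank times horizon.

## Abstract

We study $H$-stage intervention problems with outcome in $[0,1]$. At each stage, the context laws induced by all policies span an unknown space of dimension at most $r$. The learner has a finite class $\mathcal G$ containing the optimal contrast $Q^\star(s,a)-Q^\star(s,a_0)$. This contrast is arbitrary in $s$ and linear in a known $d$-dimensional action embedding. We find an $\varepsilon$-optimal policy in $\widetilde O(rdH^2(\log|\mathcal G|+rH)/\varepsilon^2)$ episodes, without knowing $r$. For sufficiently large $H$ and $\mathcal G$, order $rdH\log|\mathcal G|/\varepsilon^2$ episodes are necessary. If mean rewards and transitions are also linear in the embedding, which is automatic with $d=|\mathcal A|$, we obtain regret $\widetilde O(r^2H^{7/2}\sqrt{dT\log|\mathcal G|})$. The guarantees are statistical, since the algorithms enumerate $\mathcal G$.

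## 1 Sequential Interventions Without a Model of the Baseline

An episode has $H$ stages. At stage $h$ the learner observes a context $s_h$ and applies an intervention $a_h\in\mathcal A$. The pair $(s_h,a_h)$ determines the law of a reward $R_h\ge0$ and of the next context. Context and action sets are finite but arbitrarily large, and different stages have disjoint contexts. From any context, the remaining rewards sum to at most one. The learner observes the contexts and the outcome $Y=\sum_hR_h$.

Let $J(\pi)=\mathbb E^\pi Y$. Let $\pi^\star$ be an optimal policy, with value functions $V^\star,Q^\star$ and value $v^\star$. We seek either a policy with $J(\pi)\ge v^\star-\varepsilon$, or small regret
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(v^\star-J(\pi_t)\big),$$
where $\pi_t$ is the policy, or mixture of policies, used in episode $t$.

Koppel & Shi propose that the cost of choosing interventions should be governed by causal contrasts and a learned rank. They identify two quantities to avoid: the number of interventions (the *power-set barrier*) and the Eluder dimension of the model class (the *Eluder barrier*). Their analysis has one stage and assumes that the full mean reward is realizable.

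We carry out this program for interventions that affect later contexts, and we model contrasts only. Our **contributions** are:

- **Values from contrasts.** Rollouts turn each candidate contrast into a value function that can be tested without being represented (Section 3.1).
- **Large action sets.** A second test allows transitions to depend nonlinearly on the action embedding (Section 3.2).
- **Inexpensive rollouts.** Learning the rollout policy together with the contexts on which it must be good gives $\sqrt T$ regret (Section 3.3).
- **Rates.** The sample bound is optimal in $r$, $d$, $\log|\mathcal G|$ and $\varepsilon$, up to logarithms, for large classes and horizons (Section 4).

Appendix A discusses related work.

## 2 Optimal Contrasts, Unknown Rank, and Sequential Bottlenecks

Fix an anchor action $a_0$, such as no intervention, and let $\pi_0$ always play it. The *optimal contrast* is
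$$g^\star(s,a)=Q^\star(s,a)-Q^\star(s,a_0).$$
The learner has a finite class $\mathcal G$ of functions with values in $[-1,1]$ and $g(s,a_0)=0$. It also has an embedding $\phi(s,a)\in\mathbb R^d$ whose first coordinate is $1$.

**Assumption 1 (Contrast realizability).** We have $g^\star\in\mathcal G$. For each $s$, there is $w_s$ with $g^\star(s,\cdot)=\langle w_s,\phi(s,\cdot)\rangle$.

**Assumption 2 (Low rank).** For each $h$, the laws of $s_h$ under all Markov policies span a space of dimension at most $r$.

The learner knows neither $r$ nor these spaces. Only the regret theorem uses the next condition.

**Assumption 3 (Embedded actions).** For each $s$, the mean reward and each probability $P(s'\mid s,a)$ are linear in $\phi(s,a)$. The coefficients are unknown and may depend arbitrarily on $s$ and $s'$.

Both linearity conditions hold automatically with $d=|\mathcal A|$. Additive effects of $m$ nodes give $d=m+1$ and $|\mathcal A|=2^m$.

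For $g\in\mathcal G$, let $\pi_g$ be a deterministic greedy policy, and put
$$g^+(s)=\max_ag(s,a),\qquad \Delta_g(s,a)=g^+(s)-g(s,a).$$

### 2.1 The sequential bottlenecks

A contrast predicts no value, so it has no Bellman error to test. It also cannot be fitted by direct regression, because its definition involves the unknown optimal continuation. Finally, linearity of $g^\star$ in $\phi$ says nothing about the errors of a wrong candidate. Those errors pass through the transitions, which need not be linear in $\phi$.

## 3 Contrast Tests

### 3.1 Values from contrasts

Since $\Delta_{g^\star}=V^\star-Q^\star$, telescoping gives, for every policy $\rho$,
$$V^\star(s)=\mathbb E^\rho\Big[\sum_{k\ge h}\big(R_k+\Delta_{g^\star}(s_k,a_k)\big)\,\Big|\,s_h=s\Big].\tag{1}$$
This is the identity behind g-estimation (Murphy, 2003; Robins, 2004). We use it to assign values to every candidate. For a cap $\Lambda$, define
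$$V_g(s)=\mathbb E^{\pi_0}\Big[\sum_{k\ge h}R_k+\min\Big\{\Lambda,\sum_{k\ge h}g^+(s_k)\Big\}\,\Big|\,s_h=s\Big],$$
$$Q_g(s,a)=\mathbb E[R_h+V_g(s_{h+1})\mid s,a].$$
Values after stage $H$ are zero. Call $v(g)=\mathbb EV_g(s_1)$ the *promise* of $g$.

### 3.2 Optimal design and two tests

By Kiefer & Wolfowitz (1960), each $s$ has a distribution $\nu_s$ on $\mathcal A$ with the following property. The matrix $\Sigma_s=\mathbb E_{b\sim\nu_s}\phi(s,b)\phi(s,b)^\top$ has every $\phi(s,a)$ in its range, and $\phi(s,a)^\top\Sigma_s^\dagger\phi(s,a)\le d$. Set
$$\kappa_s(a,b)=\phi(s,a)^\top\Sigma_s^\dagger\phi(s,b),\qquad \mathsf LF(s,a)=\mathbb E_{b\sim\nu_s}[\kappa_s(a,b)F(s,b)].$$
Then $\mathbb E_b\kappa_s=1$, $\mathbb E_b\kappa_s^2\le d$ and $|\kappa_s|\le d$. Assumption 1 gives $\mathsf LQ^\star=Q^\star$.

For a deterministic policy $\pi$ and a stage $h$, define two *tests*:
$$A_{\pi,h}(g)=\mathbb E^\pi\big[V_g(s_h)-\mathsf LQ_g(s_h,\pi_g(s_h))\big],$$
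$$B_{\pi,h}(g)=\mathbb E^\pi\big[(\mathsf LQ_g-Q_g)(s_h,\pi(s_h))\big].$$
The first is a Bellman error extrapolated from the design. The second measures the error of extrapolation. A test's *type* is its letter and stage, so there are $2H$ types. Telescoping gives
$$v(g)-J(\pi_g)=\sum_{h=1}^H\big(A_{\pi_g,h}(g)+B_{\pi_g,h}(g)\big).\tag{2}$$

To sample a test, follow $\pi$ until $s=s_h$ and toss a fair coin. Act as below, and then follow $\pi_0$. Write $Z_h=Y+\min\{\Lambda,\sum_{k\ge h}g^+(s_k)\}$.

| Test | Heads: play $b\sim\nu_s$ | Tails |
|---|---|---|
| $A$ | score $-2\kappa_s(\pi_g(s),b)Z_{h+1}$ | play $a_0$, score $2Z_h$ |
| $B$ | score $2\kappa_s(\pi(s),b)Z_{h+1}$ | play $\pi(s)$, score $-2Z_{h+1}$ |

Rewards before stage $h$ cancel in expectation. One episode therefore gives an unbiased score for every $g$.

### 3.3 Inexpensive rollouts

Following $\pi_0$ can cost constant regret per episode. The second algorithm replaces it by a learned policy $\rho$.

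A *prefix* $p=(\pi,h)$ follows $\pi$ before stage $h$. Write $p\rho$ for the policy that then switches to $\rho$. Write $pg$ for $p$ extended by one step of $\pi_g$. For the current $\rho$, define
$$W_g(p)=\mathbb E^{p\rho}\Big[Y+\sum_{k\ge h}\Delta_g(s_k,a_k)\Big].$$
By (1), $W_{g^\star}(p)=J(p\pi^\star)$.

The algorithm keeps an upper bound $u$ on $v^\star$ and a list $\mathcal L$ of prefixes. Each entry has a label $\lambda(p)$, which bounds the regret needed to follow it. Let $\mathcal L_c$ contain the entries with label at most $c$. A *block at level $c$* consists of $n_c$ episodes and produces estimates of accuracy $\eta c$.

### 3.4 Algorithms

Parameters are given in Appendices C and D.

**Algorithm 1 (policy identification, with test budget $N$).**

1. Estimate every promise $v(g)$ from episodes of $\pi_0$.
2. Let $\hat e_i$ be the estimate of stored test $i$, based on $n_i$ episodes. Choose $g$ with the largest estimated promise subject to $\sum_in_i\hat e_i(g)^2\le\Gamma$.
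3. For the powers of two $m\le2H$, in increasing order, estimate the $2H$ terms of (2) to accuracy $\tau_m$. Stop at the first $m$ for which at least $m$ estimates reach $2\tau_m$.
4. If there is no such $m$, return $\pi_g$.
5. Otherwise store $m$ of those tests, each with $\lceil9\Gamma/(m\tau_m^2)\rceil$ fresh episodes, and go to line 2.

The run aborts if line 2 is infeasible or if more than $N$ tests would be stored. For $k=1,2,\ldots$, run it with $N=2^kH$ and confidence parameter $\delta/(2k^2)$, until it returns.

**Algorithm 2 (regret minimization).** Start with $u=1$, and let $\mathcal L$ contain the empty prefix with label $0$. At the start and at each *restart*, set $\beta=1$ and $\rho=\pi_0$, and go to line 1. Restarts preserve $u$ and $\mathcal L$.

1. Set $\mathcal V=\mathcal G$. For $c=1,\frac12,\ldots,\beta$:
   - **(a)** For each $p\in\mathcal L_c$, run the level-$c$ block of Lemma 3. It estimates $W_g(p)$, $W_g(pg)$ and $J(pg\rho)$ for all $g\in\mathcal V$.
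   - **(b)** Keep $g$ only if $|\widehat W_g(p)-\widehat W_g(pg)|\le2\eta c$ and $\widehat W_g(p)\ge u-2c$ for all $p\in\mathcal L_c$. If none remains, decrease $u$ by $c$ and restart.
   - **(c)** If some $g\in\mathcal V$ and $p\in\mathcal L_c$ have $\widehat J(pg\rho)<u-Bc$, call Audit$(p,g,c)$. If it passes, add $pg$ with label $\min\{1,4c\}$ and restart.
2. Choose any $g\in\mathcal V$. Call Audit$(p,g,\max\{\lambda(p),\beta\})$ for every $p\in\mathcal L$. If all pass, set $\rho=\pi_g$, halve $\beta$, and go to line 1.

**Audit$(p,g,c)$.** Let $p$ have stage $h$. For $b=1,\frac12,\ldots,c$, run $p\pi_g$ for $n_b$ episodes. If the average outcome is below $u-3b$, add the prefixes $(p\pi_g,k)$, $h\le k\le H$, with label $\min\{1,8b\}$, and restart. If this never happens, the audit passes.

## 4 Sample Complexity and Regret Free of Action Counts and Eluder Dimension

The notation $\widetilde O$ hides powers of the logarithms of $r,d,H,T,1/\varepsilon,1/\delta$ and $\log|\mathcal G|$. We take $\varepsilon,\delta\in(0,1)$ and $T,|\mathcal G|\ge2$.

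### 4.1 Policy identification

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*
$$\widetilde O\!\left(\frac{r\,d\,H^2\,(\log|\mathcal G|+rH)}{\varepsilon^2}\right)$$
*episodes. The algorithm is not given $r$.*

The proof is in Appendix C. Any class containing $Q^\star$ yields a contrast class that is no larger. With such a class and observed stage rewards, OLIVE (Jiang et al., 2017) has the bound $\widetilde O(r^2|\mathcal A|H^3\log|\mathcal G|/\varepsilon^2)$. Theorem 1 removes the value model and replaces $|\mathcal A|$ by $d$. It also saves a factor of order $\min\{rH,\log|\mathcal G|\}$.

### 4.2 Regret

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=\widetilde O\big(r^2H^{7/2}\sqrt{dT\log|\mathcal G|}\big).$$
*The algorithm is not given $r$.*

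The proof is in Appendix D. The list grows when a candidate breaks its promise, or when the rollout policy fails after an inexpensive prefix. Either event exhibits a new direction among the context laws, so low rank limits how often it can happen.

### 4.3 Causal structure and a lower bound

**Proposition 1.** *Assumption 2 holds in the following cases.*

1. *At each stage, $(s_h,a_h)$ affects $s_{h+1}$ only through an unobserved mediator with $r$ values. More generally, it suffices that each transition matrix has rank at most $r$.*
2. *At each stage, $P(\cdot\mid s,a)-P(\cdot\mid s,a_0)=\langle z(s,a),\psi_h(\cdot)\rangle$ for unknown maps into $\mathbb R^k$. The anchor dynamics may be arbitrary, and one may take $r=1+k(H-1)$.*

**Theorem 3.** *Let $r\ge3$, $d\ge2$, $H\ge100+2\log_2r$, $\varepsilon\le1/20$ and $M\ge\max\{d^4,rH,2^{100}\}$. There is a family of problems satisfying Assumptions 1–3, with $|\mathcal A|=d$ and a common class of size $M\le|\mathcal G|\le M^2$, with the following property. Any algorithm that uses at most $T$ episodes, and returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every member, has*
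$$T\ge c_0\,\frac{r\,d\,H\log|\mathcal G|}{\varepsilon^2}.$$
*Here $c_0>0$ is universal. The bound holds even with known transitions, observed stage rewards, and a class of size at most $M^2$ containing $Q^\star$.*

Both results are proved in Appendix E.

## 5 Conclusion and Future Work

Under low rank, a model of the optimal contrast suffices for exploration over many stages. For large classes, supplying values and transitions as well cannot improve the worst-case sample complexity by more than a factor of $H$ and logarithms.

That factor of $H$ remains open. Theorem 2 has larger powers of $r$ and $H$ than Theorem 1, and we have not proved it without Assumption 3. We also do not treat misspecification or computational efficiency.

# Supplementary Materials

## A Further Discussion of Related Work

| Reference | Stages | What is modeled | Guarantee |
|---|---|---|---|
| **This work** | Many | Optimal contrast | Sample bound and $\sqrt T$ regret |
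| Koppel & Shi; Zhu et al. (2022) | One | Mean reward | Regret with large action sets |
| Krishnamurthy et al. (2018); Carranza et al. (2023) | One | Contrast | Regret |
| Jiang et al. (2017); Du et al. (2021) | Many | Optimal values | Sample bound |
| Dong et al. (2020) | Many | Optimal values | $\sqrt T$ regret |
| Jin et al. (2021); Agarwal & Zhang (2022) | Many | Values and their Bellman backups | Regret or sample bound |
| Agarwal et al. (2020); Mhammedi et al. (2023) | Many | Transition features | Sample bound |
| Weisz et al. (2023) | Many | Linear values of every policy | Sample bound |

*Table 1: Modeling requirements of the closest results.*

To our knowledge, no earlier result gives polynomial exploration guarantees in low-rank MDPs from an arbitrary class containing only the optimal contrast. Murphy (2003), Robins (2004) and Pan et al. (2022) estimate contrasts through identities like (1), but do not bound the cost of exploration. Without structure on the dynamics, even linear $Q^\star$ is exponentially hard (Weisz et al., 2021). With low rank but only an agnostic policy class, the cost is exponential in the rank (Sekhari et al., 2021).

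Bellman rank is a more general structural condition than Assumption 2, so our comparison with OLIVE concerns low-rank models. Given a value class, Dong et al. (2020) obtain better powers of $r$ and $H$ than Theorem 2. Assumption 3 is a form of the embeddability condition of Agarwal & Zhang (2022).

Several tools are borrowed. Optimistic elimination comes from Jiang et al. (2017), and sum-of-squares constraints from Du et al. (2021). Checking policies at successive accuracies follows Dong et al. (2020). Low-variance mixtures of policies come from Dudík et al. (2011), and designs at each context appear in Zhu et al. (2022).

## B Counting New Directions

The following lemma combines barycentric spanners (Awerbuch & Kleinberg, 2008) with the usual determinant argument (Abbasi-Yadkori et al., 2011).

**Lemma 1.** *Let $x_1,\ldots,x_K$ span a space of dimension at most $r$. Let $f_1,\ldots,f_K$ be linear functionals with $|f_j(x_i)|\le D$ for all $i,j$, and*
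$$f_j(x_j)^2\ge1+\sum_{i<j}f_j(x_i)^2.$$
*Then $2^K\le(1+KrD^2)^r$.*

*Proof.* We may assume the dimension is $r$. Choose a basis of maximal volume among the $x_i$. By Cramer's rule, all coordinates in this basis lie in $[-1,1]$. Thus $\|x_i\|^2\le r$ and $\|f_j\|^2\le rD^2$.

Put $U_j=I/(rD^2)+\sum_{i<j}x_ix_i^\top$. Then $\|f_j\|_{U_j}^2\le f_j(x_j)^2$, so Cauchy–Schwarz gives $\|x_j\|_{U_j^{-1}}\ge1$. The determinant therefore at least doubles at each step. By AM–GM, $\det U_{K+1}/\det U_1\le(1+KrD^2)^r$. ∎

## C Proof of Theorem 1

Fix a run with budget $N\ge2H$ and confidence parameter $\delta$. Set
$$\ell=\lfloor\log_2(2H)\rfloor+1,\qquad \tau_m=\frac{\varepsilon}{8\ell m},\qquad \iota=\frac{\varepsilon}{140\ell\sqrt{NdH}},$$
$$\Lambda=3\lceil\log_2(2/\iota)\rceil,\qquad \sigma^2=11d(\Lambda+1)^2,\qquad \Gamma=8\sigma^2\Big(N\ln3+\ln\frac{3|\mathcal G|}{\delta}\Big).$$
Every stored test has $\Gamma<n_i\le n_{\max}:=1200\ell^2H\Gamma/\varepsilon^2$.

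**Lemma 2 (Structure of the tests).**

1. *Tests of a fixed type have the form $e(g)=\langle x,f_g\rangle$. The vector $x$ depends only on the test and lies in a fixed space of dimension at most $r$. The function $f_g$ depends only on $g$ and the type.*
2. *Every test satisfies $|e(g)|\le2\sqrt d(\Lambda+1)$ and $|e(g^\star)|\le2\sqrt d\,\iota$.*

*Proof.* For $A_{\pi,h}$, take $x$ to be the law of $s_h$ under $\pi$.

For $B_{\pi,h}$, use $\mathsf LQ^\star=Q^\star$ and $Q_g-Q^\star=P(V_g-V^\star)$. These give $B_{\pi,h}(g)=\langle x,V_g-V^\star\rangle$, where
$$x=\sum_{s,b}\nu_s(b)\,\kappa_s(\pi(s),b)\;\mathbb P^\pi(s_h=s)\big[P(\cdot\mid s,b)-P(\cdot\mid s,\pi(s))\big].$$
The product of the last two factors is the change in the law of $s_{h+1}$ when $\pi$ is modified to play $b$ at $s$. So $x$ lies in the space of Assumption 2 at stage $h+1$. For $h=H$ the test is zero.

The first bound in part 2 follows from $\|\mathsf LF\|_\infty\le\sqrt d\|F\|_\infty$.

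For the second, let $S=\sum_{k\ge h}(g^\star)^+(s_k)$ under $\pi_0$. Its terms lie in $[0,1]$. By (1), its expected remainder from any context is at most one. Stopping when the partial sum first exceeds $t\ge0$ gives
$$\mathbb P(S>t+3)\le\tfrac12\mathbb P(S>t),\qquad \mathbb E(S-t)_+\le2\,\mathbb P(S>t).$$
Hence $0\le V^\star-V_{g^\star}=\mathbb E(S-\Lambda)_+\le\iota$, and likewise for $Q^\star-Q_{g^\star}$. Both tests vanish when $V^\star,Q^\star$ replace $V_{g^\star},Q_{g^\star}$. The bound follows. ∎

**Step 1: Concentration.** A score has second moment at most $4d(\Lambda+1)^2$ and magnitude at most $2d(\Lambda+1)$. For an average of $n$ scores, Bernstein's inequality gives
$$\mathbb P(|\hat e-e|>t)\le2e^{-nt^2/\sigma^2}\qquad(0\le t\le1).\tag{3}$$

Line 3 makes at most $2H\ell(N+1)$ estimates. With $\widetilde O(d/\tau_m^2)$ episodes each, all have the required accuracy except with probability $\delta/3$. With $\widetilde O(\log|\mathcal G|/\varepsilon^2)$ episodes, all promises are accurate to $\varepsilon/8$, except with probability $\delta/3$.

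Fix $g$ and put $X_i=n_i\min\{1,(\hat e_i(g)-e_i(g))^2\}$. Conditionally on the past, (3) gives $\mathbb E\exp(X_i/(2\sigma^2))\le3$. Markov's inequality and a union bound give $\sum_iX_i\le\Gamma/4$ for every $g$, except with probability $\delta/3$. Since $n_i>\Gamma$, no minimum then equals $1$. Thus
$$\sum_in_i\big(\hat e_i(g)-e_i(g)\big)^2\le\Gamma/4\qquad\text{for all }g.\tag{4}$$
We work on these three events.

**Step 2: A returned policy is good.** By Lemma 2,
$$\sum_in_ie_i(g^\star)^2\le4Nn_{\max}d\iota^2\le\Gamma/4.$$
Together with (4), this shows that $g^\star$ is always feasible. The chosen $g$ therefore has $v(g)\ge v^\star-\iota-\varepsilon/4$.

Suppose line 4 returns. For each power of two $m\le2H$, the $m$-th largest term of (2) is at most $3\tau_m$. Grouping the terms of ranks $m,\ldots,2m-1$ gives
$$v(g)-J(\pi_g)\le\sum_m3m\tau_m=3\varepsilon/8.$$
So $\pi_g$ is $\varepsilon$-optimal. This holds for every budget $N$.

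**Step 3: Half of the stored tests give new directions.** By (4), the chosen $g$ has $\sum_in_ie_i(g)^2\le4\Gamma$. Split this sum by type.

The $m$ new tests have distinct types. For at least half of them, the contribution of that type to the sum is at most $8\Gamma/m$. Call these tests *productive*. Each new test has $e(g)\ge\tau_m$, and $\Gamma\ge m$, so
$$n\,e(g)^2\ge9\Gamma/m\ge1+8\Gamma/m.$$
Apply Lemma 1 to the productive tests of one type, with vectors $\sqrt{n_i}\,x_i$ and $D^2=4d(\Lambda+1)^2n_{\max}$. Their number is at most $r\log_2(1+NrD^2)$.

At most $4Hr\log_2(1+NrD^2)$ tests are therefore stored. The run cannot abort once $N$ exceeds this number by $2H$. That happens for some $N=\widetilde O(rH)$.

**Step 4: Episodes.** Stored tests use at most
$$Nn_{\max}=\widetilde O\big(dHN(N+\log|\mathcal G|)/\varepsilon^2\big)$$
episodes. A pass through line 3 that ends at $m$ uses $\widetilde O(dHm^2/\varepsilon^2)$ episodes. The final values of $m$ sum to at most $N+2H\le2N$, so these passes use $\widetilde O(dHN^2/\varepsilon^2)$ episodes in total.

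Summing over the doubling budgets proves the bound. The failure probabilities sum to less than $\delta$. ∎

## D Proof of Theorem 2

In this appendix, let $\ell=\lceil\log_2T\rceil+1$ and $L=\ln(20|\mathcal G|T/\delta)$. After $j$ restarts, use
$$N=1+\Big\lfloor\frac{j}{H\ell}\Big\rfloor,\quad \eta=\frac1{64H\sqrt N},\quad B=5+32\sqrt N,\quad n_c=\Big\lceil\frac{CdH^2L}{\eta^2c^2}\Big\rceil,$$
where $C$ is a large universal constant.

A level $c<1$ is reached only after a completed block at level $2c$, which has at least $c^{-2}$ episodes. So all levels and positive labels are at least $T^{-1/2}$, and there are at most $\ell$ of them.

### D.1 Exploration blocks

**Lemma 3.** *Fix $p,\rho,\mathcal V$ and $c$. There is a block of $n_c$ episodes with the following properties.*

1. *With probability $1-c/2$, each episode follows a mixture of $p\rho$ and the policies $pg\rho$, $g\in\mathcal V$.*
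2. *With probability at least $1-\delta/T$, the block estimates $W_g(p)$, $W_g(pg)$ and $J(pg\rho)$ to accuracy $\eta c$, for all $g\in\mathcal V$.*

*Proof.* Let $\Pi=\{\rho\}\cup\{\pi_g:g\in\mathcal V\}$, and let $q_1$ be uniform on $\Pi$. In episode $j$, follow $p$ to $s=s_h$. With probability $c/2$ draw $a\sim\nu_s$. Otherwise draw $\pi\sim q_j$ and play $a=\pi(s)$. Then follow $\rho$.

Let $U_j$ be the conditional second moment of $\phi(s,a)$ given $s$, and put
$$w_j(\pi)=\phi(s,\pi(s))^\top U_j^\dagger\phi(s,\pi(s)).$$
The design component gives $w_j(\pi)\le2d/c$. A trace computation gives $\sum_\pi q_j(\pi)w_j(\pi)\le2d$.

Update $q_{j+1}(\pi)\propto q_j(\pi)\exp(cw_j(\pi)/(2d))$. Since $e^x\le1+2x$ on $[0,1]$, the total unnormalized weight grows by a factor of at most $1+2c$ per episode. With $n=n_c$, every $\pi$ therefore satisfies
$$\sum_{j\le n}w_j(\pi)\le4dn+\frac{2d}{c}\ln|\Pi|\le6dn.\tag{5}$$

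Let $Z$ be $Y$ or $Y+\sum_{k>h}\Delta_g(s_k,a_k)$, so that $0\le Z\le3H$. By Assumption 3, its conditional mean given the trajectory up to $(s,a)$ is linear in $\phi(s,a)$. Hence
$$\phi(s,\pi(s))^\top U_j^\dagger\phi(s,a)\,Z$$
is unbiased for the mean of $Z$ when stage $h$ follows $\pi$. Its magnitude is at most $6Hd/c$. Its conditional second moment, given the trajectory up to $s$, is at most $9H^2w_j(\pi)$.

Apply Hoeffding's inequality to the conditional means, and Freedman's inequality with (5) to the remainders. The average has error
$$O\big(H\sqrt{dL/n}+HdL/(cn)\big)\le\eta c/2.$$
Taking $\pi=\pi_g$ estimates $J(pg\rho)$ and $W_g(pg)$. For $W_g(p)$, take $\pi=\rho$ and add the empirical mean of $\Delta_g(s,\rho(s))$. A union bound completes the proof. ∎

There are at most $T$ blocks. By Lemma 3, and by Hoeffding's inequality for the audits, all completed blocks have their stated accuracy with probability at least $1-\delta$. We work on this event.

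### D.2 Regret analysis

**Step 1: Invariants.** We claim that the following always hold.

- **(I1)** $u\ge v^\star$.
- **(I2)** $J(p\pi^\star)\ge u-\lambda(p)$ for every entry with a positive label.
- **(I3)** $J(p\rho)\ge u-8\max\{\lambda(p),\beta\}$ for every entry.

We have $W_{g^\star}(p)=W_{g^\star}(pg^\star)=J(p\pi^\star)$. By (I2), line 1(b) can remove $g^\star$ only through the empty prefix. If $\mathcal V$ becomes empty at level $c$, this removal happened at some level $c'\ge c$. Then $v^\star<u-2c'+\eta c'\le u-c$. So (I1) is preserved, and decreasing $u$ also preserves (I2).

Passing level $b$ of an audit implies $J(p\pi_g)\ge u-4b$. A first failure at level $b$ therefore implies $J(p\pi_g)\ge u-\min\{1,8b\}$. Every added entry $p'$ is a prefix of $p\pi_g$, so $J(p'\pi^\star)\ge J(p\pi_g)$. This proves (I2) for both ways of adding entries.

Finally, (I3) is trivial when $\beta=1$. The audits in line 2 establish it for the new $\rho$ and $\beta/2$.

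**Step 2: Each list update exhibits a new direction.** Let $\mu_p$ be the context law at the end of $p$. Consider an update with label $\lambda$.

*A failed audit.* Put $e_g(q)=W_g(q)-W_g(qg)$. Rewards within the prefix cancel, so $e_g(q)=\langle\mu_q,F\rangle$. Here $F$ depends only on $g$ and $\rho$, and $\|F\|_\infty\le3H$.

Suppose the audit fails at level $b$. The candidate passed line 1(b) at every level at least $b$, with the current $\rho$, and $p\in\mathcal L_b$. Telescoping over the new prefixes $p_k$ gives
$$\sum_{k=h}^He_g(p_k)=W_g(p)-J(p\pi_g)\ge b-2\eta b\ge b/2.$$
Since $b\le\lambda\le8b$, some new entry satisfies
$$e_g(p_k)\ge\frac{\lambda}{16H},\qquad\text{while}\quad|e_g(q)|\le4\eta\lambda=\frac{\lambda}{16H\sqrt N}\tag{6}$$
for all earlier $q\in\mathcal L_\lambda$.

*An addition in line 1(c).* Take $F=V^\star-V^\rho$. Then $\langle\mu_q,F\rangle=J(q\pi^\star)-J(q\rho)\ge0$. The audit passed, so
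$$\langle\mu_{pg},F\rangle\ge(B-5)c\ge8\lambda\sqrt N,\qquad\text{while}\quad\langle\mu_q,F\rangle\le8\lambda\tag{7}$$
for all earlier $q\in\mathcal L_\lambda$. The second bound uses (I1), (I3) and $\lambda\ge\beta$. The first also shows that $pg$ has stage at most $H$.

**Step 3: Counting restarts.** Let $K$ be the least positive integer with
$$2^K>(1+48^2K^2rH^4T)^r.$$
Then $K=O(r\log(rHT))$. After $KH\ell$ restarts, we have $N\ge K$.

Charge each later list update to the stage and label of its entry in (6) or (7). Multiply the functional by $16H\sqrt K/\lambda$ in (6), and by $\sqrt{K/N}/(8\lambda)$ in (7). The result is at least $\sqrt K$ on the new entry. Its magnitude is at most $1$ on earlier entries with that stage and label, and at most $48H^2\sqrt{KT}$ on every context law. By Lemma 1, each stage and label is charged fewer than $K$ times.

When $u$ decreases at level $c$, Step 1 and (I3) for the empty prefix give $c\le u-v^\star\le8c$. So this gap shrinks by a factor of $7/8$ or better. Since $c\ge T^{-1/2}$, there are $O(\ell)$ decreases.

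In total there are $O(KH\ell)$ restarts. Consequently $N=O(K)$ and $|\mathcal L|=O(KH^2\ell)$. Between restarts, line 1 runs $O(\ell)$ times. Each such run, together with its audits, uses $O(\ell|\mathcal L|)$ blocks. The number of blocks is therefore $O(K^2H^3\ell^4)$.

**Step 4: Summing regret.** Consider an exploration block at level $c<1$. Line 1(c) was not triggered at level $2c$, so $J(pg\rho)\ge u-2(B+1)c$ for every remaining $g$. By (I3), $J(p\rho)\ge u-8c$. Lemma 3 and (I1) now bound the regret per episode by $3Bc$.

An audit block at level $c<1$ has regret at most $8c$ per episode, because the audit passed level $2c$. Both bounds are trivial at level $1$.

A block that plays $n\le n_c$ episodes thus has regret at most
$$3Bcn\le3Bc\sqrt{n_c}\sqrt n=O\big(KH^2\sqrt{dL\,n}\big).$$
Cauchy–Schwarz over the blocks gives
$$\mathrm{Reg}(T)=O\big(K^2H^{7/2}\ell^2\sqrt{dLT}\big).\qquad∎$$

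## E Low-Rank Structure and the Lower Bound

**Proof of Proposition 1.** In case 1, the law of $s_{h+1}$ lies in the row space of the transition matrix. In case 2, let $P_0$ be the anchor kernel. Then
$$\mu_{h+1}^\pi=\mu_h^\pi P_0+\langle\mathbb E^\pi z(s_h,a_h),\psi_h\rangle.$$
The dimension starts at one and grows by at most $k$ per stage. ∎

**Proof of Theorem 3.**

**Step 1: Construction.** Let $k=\lfloor(r-1)/2\rfloor$. A binary tree leads to $k$ lanes. In a lane, the anchor continues along that lane. Every other action exits to a *site*, indexed by the lane and stage.

The context at a site includes a fresh uniform vector $x\in\mathcal A^M$. The learner acts once, receives a Bernoulli reward, and enters an absorbing state. All other rewards are zero.

The context laws have rank at most $2k+1\le r$. The number of sites is $K=k(H-1-\lceil\log_2k\rceil)$, so $\max\{50,rH/8\}\le K\le rH$.

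Put $\theta=5\varepsilon$ and $y_j=\mathbf 1\{a=x_j\}-1/d$. In instance $(i,j)$, the mean reward is $1/2+\theta y_j$ at site $i$, and $1/2$ at the other sites. There are $KM\le M^2$ instances. Let $\mathcal G$ consist of their optimal contrasts, and use an embedding that spans all functions on $\mathcal A$.

A policy that reaches site $i$ with probability at most $1/2$ loses at least $\theta/4>\varepsilon$.

**Step 2: A neglected site.** Let $\mathbb P_0$ be the law of the interaction when every site has mean $1/2$. Set
$$n=\lfloor d\ln M/(800\theta^2)\rfloor\ge1,$$
and suppose $T\le Kn/20$.

Let $E_i$ be the event that site $i$ is visited more than $n$ times, or that the returned policy reaches it with probability above $1/2$. Then $\sum_i\mathbb P_0(E_i)\le T/n+1$. Fix $i$ with $\mathbb P_0(E_i)\le0.07$.

**Step 3: Stopped alternatives.** Modify instance $(i,j)$ by switching off its bias after $n$ visits to site $i$, or once its likelihood ratio against $\mathbb P_0$ reaches $\sqrt M$. Call the resulting law $\mathbb P_j$, and call $j$ *active* before the switch.

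Let $L_j$ be the likelihood ratio of $\mathbb P_j$, and let $F_j$ be the event that it reaches $\sqrt M$. The original and modified laws agree outside $E_i\cup F_j$. The success probability in instance $(i,j)$ is therefore at most $\mathbb P_j(E_i)+\mathbb P_j(F_j)$.

Put $\bar L=M^{-1}\sum_jL_j$. At each of the first $n$ visits to site $i$, define
$$D_a=\frac1M\sum_{j\text{ active}}L_j\big(\mathbf 1\{a=x_j\}-1/d\big).$$
The coordinates of $x$ are independent. Conditionally on the past,
$$\mathbb E\sum_aD_a^2\le M^{-2}\sum_{j\text{ active}}L_j^2\le M^{-1/2}\bar L.$$
Let $D$ be the value of $D_a$ at the chosen action, or zero if the visit never occurs. Since $\bar L$ is a mean-one martingale under $\mathbb P_0$, we get $\mathbb E_0D^2\le M^{-1/2}$.

**Step 4: Both events are unlikely.** The increments of $\bar L$ are $\pm2\theta D$. Hence
$$\mathrm{Var}_0(\bar L)\le4\theta^2nM^{-1/2}\le10^{-4}.$$
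Cauchy–Schwarz gives $M^{-1}\sum_j\mathbb P_j(E_i)\le0.08$.

An active visit contributes at most $4\theta^2y_j^2$ to relative entropy, and $y_j^2\le(1-2/d)y_j+1/d$. By the chain rule and a change of measure,
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_j\Vert\mathbb P_0)\le4\theta^2n\big(M^{-1/4}+1/d\big)\le\frac{\ln M}{100}.$$
Markov's inequality gives $\mathbb P_0(F_j)\le M^{-1/2}$. Data processing then yields
$$\tfrac12\,\mathbb P_j(F_j)\ln M\le\mathrm{KL}(\mathbb P_j\Vert\mathbb P_0)+\ln2.$$
So $M^{-1}\sum_j\mathbb P_j(F_j)\le0.04$.

Some instance therefore has success probability at most $0.12$. A successful algorithm must have $T>Kn/20$, which is at least $c_0rdH\log|\mathcal G|/\varepsilon^2$. ∎
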